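# An Elementary Convergence Proof for Alternate Optimization of the ℓ1−ℓq Multi-Task SVM with Positive Definite Gram Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract—** A multiple kernel multi-task SVM with an $\ell_1-\ell_q$ penalty can be trained by alternating ordinary SVM problems with a closed-form update of the kernel weights. Rakotomamonjy, Flamary, Gasso and Canu stated that the iterates converge to a global minimizer when the Gram matrices are positive definite and the initial weights are positive. We give an elementary proof under the same hypotheses, for the hinge loss and every $1\le q\le 2$. It rests on one inequality, which compares an iterate with an arbitrary competitor. Applied to a cluster point, this inequality yields convergence of the weights. Applied in the limit, it yields optimality. The proof needs neither differentiability of the SVM optimal value nor uniqueness of the minimizer. It also bypasses two steps of the original argument that fail on a two-point example.

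**Index Terms—** Multi-task learning, multiple kernel learning, mixed-norm, alternate optimization, convergence

## I. INTRODUCTION

When several classification tasks are related, it is natural to ask their decision functions to use the same few kernels. Mixed-norm penalties express this requirement, and their variational formulations lead to a simple algorithm: train one SVM per task, recompute the kernel weights, and repeat. The main theoretical result of Rakotomamonjy et al. [1, Proposition 3] is that this algorithm converges to a global minimizer, provided that the Gram matrices are positive definite and no initial weight is zero.

The difficulty comes from sparsity itself. Weights may tend to zero, where the objective is not smooth and the algorithm has non-optimal fixed points. The short argument in [1] imports the differentiability of the SVM optimal value, obtains a unique minimizer from strict convexity, and concludes that a point which is optimal in each block of variables is globally optimal. The last two steps fail under the stated hypotheses, as Section IV shows. In particular, "the minimizer" has to be read as "a minimizer". We are not aware of an earlier complete proof.

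In this work, we dispense with all three steps. Let $F=L+\Omega^2$ be the loss plus the squared mixed norm, and let $\rho^{(v)}$ collect the factors by which the normalized block norms change at iteration $v$. Hölder's inequality gives

$$F(\mathbf f^{(v+1)})\le L(\mathbf u)+\Omega(\rho^{(v)}\mathbf u)^2\qquad\text{for every }\mathbf u .$$

The growth factors of a bounded positive sequence cannot have a limit above one. Optimality is therefore immediate once these factors converge, and the same inequality is the main tool for proving that they do. Apart from calculus and elementary convexity, we use only the standard dual of the SVM.

Section II sets up the problem and discusses related work. Section III contains the analysis, with two limit arguments placed in the appendix. Section IV gives the example, and Section V concludes.

## II. MULTI-TASK FRAMEWORK AND RELATED WORK

### A. Framework

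Task $t\in\{1,\dots,T\}$ has finitely many examples $(x_{i,t},y_{i,t})$, with $y_{i,t}=\pm1$. Its decision function is $\sum_{k=1}^M f_{t,k}+b_t$, where $f_{t,k}$ belongs to a reproducing kernel Hilbert space with kernel $K_k$. We write $j=(t,k)$, $\mathbf f=(f_j)$ and $\|\mathbf f\|^2=\sum_j\|f_j\|^2$. For $C>0$, the loss

$$L(\mathbf f)=C\sum_t\min_{b_t}\sum_i\max\Big(0,\;1-y_{i,t}\Big(\sum_k f_{t,k}(x_{i,t})+b_t\Big)\Big)$$

is convex, continuous and non-negative.

Fix $1\le q\le2$. For a non-negative $T\times M$ matrix $a$, let $\Omega(a)=\sum_k\|a_{\cdot,k}\|_q$. We write $\Omega(\mathbf f)$ for its value at $a_j=\|f_j\|$, and we set $F=L+\Omega^2$. Products such as $\rho\mathbf u$ are taken entrywise. The problem of [1] is to minimize

$$R(d,\mathbf f)=L(\mathbf f)+\sum_j\frac{\|f_j\|^2}{d_j}\quad\text{subject to}\quad d\in D=\Big\{d\ge0:\ \sum_k\|d_{\cdot,k}\|_r\le1\Big\}.\tag{1}$$

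Here $r=q/(2-q)\in[1,\infty]$, with the conventions $0/0=0$ and $u/0=\infty$ for $u>0$.

A task with only one label has zero loss. The algorithm below sets its functions to zero, which is optimal and does not affect the other tasks. We therefore assume that both labels occur in every task.

### B. Related convergence results

Formulation (1) extends one of Micchelli and Pontil [2]. The argument of [1] is modeled on that of Argyriou et al. [3], who perturb the objective so that the weights stay away from zero. For a single task, the update also appears in Xu et al. [4] and Kloft et al. [5]. The convergence theorem of [5] concerns non-sparse $\ell_p$ constraints on the weights, with $p>1$.

The closest results that deal with vanishing weights concern other problems. Yu [6] proves that the cluster points of a multiplicative algorithm for optimal design are optimal, under assumptions that include strict concavity and a nonsingular limiting moment matrix. Rajaratnam et al. [7] prove almost sure convergence of a reweighted ridge iteration for the lasso from a random start, under assumptions that make the solution unique. Straszak and Vishnoi [8] analyze a damped iteration for basis pursuit.

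Several of our ingredients are classical. The descent inequality (7) is standard for reweighted least squares [9]. Ruling out a limiting growth factor above one is the usual route to optimality for multiplicative algorithms. The logarithm of our product potential is a potential of relative entropy type, as in [8], and centering such a potential at a cluster point follows Losert and Akin [10] and Csiszár and Tusnády [11]. We add inequality (8), which makes these ideas apply to mixed norms. We also use a high power of the product, which is smooth up to the boundary, so that no damping or localization is required.

## III. ANALYSIS OF THE ALTERNATE ALGORITHM

### A. The variational formulation

We call *profile* of $\mathbf f\neq0$ the matrix $z_j=\|f_j\|/\Omega(\mathbf f)$. Its column norms $Z_k=\|z_{\cdot,k}\|_q$ sum to one. In this notation, the weight update [1, Equation (11)] is the continuous map

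$$\delta(z)_{t,k}=z_{t,k}^{\,2-q}\,Z_k^{\,q-1}\qquad(0^0=1).$$

**Proposition 1:** Let $z$ be a profile and $d=\delta(z)$. Then $\sum_k\|d_{\cdot,k}\|_r=1$ and $\sum_j z_j^2/d_j=1$. Moreover, for all $a\ge0$ and $e\in D$,

$$\sum_j\frac{z_ja_j}{d_j}\ \le\ \Omega(a)\ \le\ \Big(\sum_j\frac{a_j^2}{e_j}\Big)^{1/2}.\tag{2}$$

*Proof:* Substitution gives $\|d_{\cdot,k}\|_r=\sum_t z_{t,k}^2/d_{t,k}=Z_k$. The left inequality follows by summing Hölder's inequality $\sum_t (z_{t,k}/Z_k)^{q-1}a_{t,k}\le\|a_{\cdot,k}\|_q$ over the columns with $Z_k>0$.

For the right inequality, we may assume that its right side is finite. Since $1/q=1/(2r)+1/2$, Hölder's inequality gives

$$\|a_{\cdot,k}\|_q\le\|e_{\cdot,k}\|_r^{1/2}\Big(\sum_t a_{t,k}^2/e_{t,k}\Big)^{1/2}.$$

Sum over $k$ and apply the Cauchy–Schwarz inequality. ∎

In particular, if $z$ is the profile of $\mathbf f$, then

$$F(\mathbf f)=R(\delta(z),\mathbf f),\qquad\text{while}\qquad F(\mathbf u)\le R(e,\mathbf u)\quad\text{for all }\mathbf u\text{ and all }e\in D.\tag{3}$$

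### B. The algorithm

Assume from now on that all Gram matrices $[K_k(x_{i,t},x_{i',t})]_{i,i'}$ are positive definite. Starting from a matrix $d^{(0)}$ with positive entries, the algorithm repeats two steps:

(i) let $\mathbf f^{(v+1)}$ minimize $R(d^{(v)},\cdot)$;

(ii) set $d^{(v+1)}=\delta(z^{(v+1)})$, where $z^{(v+1)}$ is the profile of $\mathbf f^{(v+1)}$.

Step (i) consists of one SVM per task. For a non-zero vector $e\in\mathbb R_+^M$, let $G_t(e)$ be the positive definite matrix with entries $y_{i,t}y_{i',t}\sum_ke_kK_k(x_{i,t},x_{i',t})$. Define

$$\alpha_t(e)=\arg\min_{\alpha\in A_t}\ \tfrac12\alpha^\top G_t(e)\alpha-\sum_i\alpha_i,\qquad A_t=\Big\{0\le\alpha_i\le \tfrac C2,\ \sum_i\alpha_iy_{i,t}=0\Big\}.$$

This minimizer is unique and $A_t$ is compact, so $\alpha_t(e)$ is continuous in $e\ne0$. With $\alpha_t^{(v)}=\alpha_t(d^{(v)}_{t,\cdot})$, SVM duality [12] states that

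$$f^{(v+1)}_j=d^{(v)}_jg^{(v)}_j,\qquad g^{(v)}_{t,k}=\sum_i\alpha^{(v)}_{i,t}\,y_{i,t}\,K_k(x_{i,t},\cdot).\tag{4}$$

The box bound is $C/2$ because the penalty in (1) carries no factor $1/2$.

We need one observation about this dual. Let $B_t$ be the face of $A_t$ on which $\sum_i\alpha_i$ is maximal. It does not contain $0$, since both labels occur. Then

$$\alpha_t(e)\in B_t\qquad\text{or}\qquad\|G_t(e)\,\alpha_t(e)\|_\infty\ge1.\tag{5}$$

Indeed, outside $B_t$ each class has a coordinate below $C/2$, and these two coordinates can be increased together. By optimality, the two corresponding entries of $G_t(e)\alpha_t(e)$ sum to at least $2$.

By (5), $\alpha_t(e)$ stays away from $0$ when $e$ is bounded. Positive definiteness and (4) now show by induction that all $d_j^{(v)}$ are positive, with $d^{(v)}\in D$ for $v\ge1$. They also give a constant $c>0$ such that

$$c\le\gamma_j^{(v)}:=\|g_j^{(v)}\|\le1/c\qquad\text{for all }j,v.\tag{6}$$

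For $v\ge1$, Proposition 1 gives $d_j^{(v)}\le1$ and $\sum_jd_j^{(v)}\ge1$. Hence, by (4) and (6), the iterates $\mathbf f^{(v)}$ lie in a finite-dimensional space, are bounded, and stay away from $0$.

### C. Descent and convergence

For $v\ge1$, define the *growth factors* $\rho_j^{(v)}=z_j^{(v+1)}/z_j^{(v)}$.

**Proposition 2:** Under the assumptions of Section III-B, for every $v\ge1$ and every $\mathbf u$,

$$F(\mathbf f^{(v+1)})\le F(\mathbf f^{(v)})-\|\mathbf f^{(v+1)}-\mathbf f^{(v)}\|^2,\tag{7}$$

$$F(\mathbf f^{(v+1)})\le L(\mathbf u)+\Omega(\rho^{(v)}\mathbf u)^2.\tag{8}$$

*Proof:* Write $\mathbf f=\mathbf f^{(v+1)}$, and omit the superscript $(v)$ from $d$, $z$ and $\rho$. The optimality condition of step (i) says that $(-2f_j/d_j)_j$ is a subgradient of $L$ at $\mathbf f$, that is,

$$L(\mathbf f)+2\sum_j\frac{\|f_j\|^2}{d_j}\le L(\mathbf u)+2\sum_j\frac{\langle f_j,u_j\rangle}{d_j}.\tag{9}$$

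Equivalently, $R(d,\mathbf f)+\sum_j\|f_j-u_j\|^2/d_j\le R(d,\mathbf u)$. Taking $\mathbf u=\mathbf f^{(v)}$ and using (3) and $d_j\le1$ gives (7).

For (8), note that $\|f_j\|=\Omega(\mathbf f)\,z_j\rho_j$. The left inequality of (2) gives

$$2\sum_j\frac{\langle f_j,u_j\rangle}{d_j}\le2\,\Omega(\mathbf f)\sum_j\frac{z_j\,\rho_j\|u_j\|}{d_j}\le2\,\Omega(\mathbf f)\,\Omega(\rho\mathbf u)\le\Omega(\mathbf f)^2+\Omega(\rho\mathbf u)^2 .$$

By the right inequality of (2), the left side of (9) is at least $L(\mathbf f)+2\,\Omega(\mathbf f)^2$. Subtracting $\Omega(\mathbf f)^2$ gives (8). ∎

We can now prove the main result of [1].

**Proposition 3:** Let $1\le q\le2$. Suppose that all Gram matrices are positive definite and that all entries of $d^{(0)}$ are positive. Then the whole sequence $(d^{(v)},\mathbf f^{(v)})$ converges to a global minimizer of (1).

*Proof:* Appendix A applies (8) at a cluster point and shows that $z^{(v)}$ converges to some $z^*$. Hence $d^{(v)}\to d^*=\delta(z^*)\in D$. Appendix B deduces that $\mathbf f^{(v)}$ and $\rho^{(v)}$ converge, say to $\mathbf f^*$ and $\rho^*$.

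Since $0<z_j^{(v)}\le1$ for all $v\ge1$, we have $\rho^*_j\le1$. Letting $v\to\infty$ in (8) and using (3), we obtain, for all $\mathbf u$ and all $e\in D$,

$$R(d^*,\mathbf f^*)=F(\mathbf f^*)\le L(\mathbf u)+\Omega(\rho^*\mathbf u)^2\le F(\mathbf u)\le R(e,\mathbf u).\qquad∎$$

As in [1], $\mathbf f$ does not include the biases, which step (i) need not determine uniquely. If task $t$ has $n^+$ positive examples, its optimal biases form the interval between the $n^+$-th and $(n^++1)$-th smallest residuals $y_{i,t}-\sum_kf_{t,k}(x_{i,t})$. The midpoint of this interval is continuous in $\mathbf f$, so with that choice the biases converge as well.

## IV. A TWO-KERNEL EXAMPLE

Take one task with two examples of opposite labels, $C=2$, and two kernels whose Gram matrices are $I$ and $\kappa I$, with $\kappa\ge1$. When $d_1+d_2=1$, both dual variables equal $1/(d_1+\kappa d_2)$, and

$$\min_{\mathbf f}R(d,\mathbf f)=\frac{2}{d_1+\kappa d_2}.$$

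For $\kappa=1$, all these weights are optimal, and they give different minimizers $\mathbf f$. Thus $F$ need not be strictly convex, contrary to what is used in [1].

For $\kappa=2$, the weights $d=(1,0)$ and their SVM solution minimize $R$ in each block separately. Their value is $2$, whereas the minimum is $1$. Thus blockwise optimality does not imply global optimality. This case also shows that the initialization hypothesis "$d\ne0$" must be read entrywise, as it is in [1, Proposition 2].

## V. CONCLUSION

For positive definite Gram matrices and positive initial weights, we have proved that the alternate algorithm for the $\ell_1-\ell_q$ multi-task SVM converges to a global minimizer whenever $1\le q\le2$. Inequality (8) drives both convergence and optimality, even when the minimizer is not unique or weights vanish in the limit. Like the statement in [1], the result gives no rate and does not cover singular Gram matrices or non-convex penalties.

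## VI. APPENDIX

Both parts use the hypotheses of Proposition 3.

### A. Convergence of the profiles

Let $\mathbf f^*\ne0$ be a cluster point of the iterates. Let $z^*$ be its profile, $d^*=\delta(z^*)$, and $S=\{j:z_j^*>0\}$. By Proposition 1, the numbers $w_j=(z_j^*)^2/d_j^*$, $j\in S$, are positive and sum to one.

By (7), $F(\mathbf f^{(v)})$ decreases to $F(\mathbf f^*)$. So (8) with $\mathbf u=\mathbf f^*$ gives $\Omega(\mathbf f^*)\le\Omega(\rho^{(v)}\mathbf f^*)$. Dividing by $\Omega(\mathbf f^*)$ and applying (2) with $e=d^*$, we get

$$1\le\Omega(\rho^{(v)}z^*)^2\le\sum_{j\in S}w_j\,(\rho_j^{(v)})^2.\tag{10}$$

Choose $m$ such that $mw_j\ge2$ for all $j\in S$. Then $P(\xi)=\prod_{j\in S}\xi_j^{\,mw_j}$ has bounded second derivatives on $[0,1]^S$. With $\xi_j^{(v)}=(z_j^{(v)})^2$, inequality (10) reads

$$\nabla P(\xi^{(v)})\cdot(\xi^{(v+1)}-\xi^{(v)})=mP(\xi^{(v)})\sum_{j\in S}w_j\big((\rho_j^{(v)})^2-1\big)\ge0 .$$

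The map $\mathbf f\mapsto\xi$ is Lipschitz on any set that stays away from $0$. Taylor's formula and (7) therefore give a constant $c_1$ such that

$$P(\xi^{(v)})-P(\xi^{(v+1)})\le c_1\|\mathbf f^{(v+1)}-\mathbf f^{(v)}\|^2\le c_1\big(F(\mathbf f^{(v)})-F(\mathbf f^{(v+1)})\big).$$

Thus $P(\xi^{(v)})-c_1F(\mathbf f^{(v)})$ is non-decreasing and at most $1$. It follows that $P(\xi^{(v)})$ converges, so $\prod_{j\in S}z_j^{w_j}$ takes the same value at every cluster point $z$ of the profiles, including $z^*$.

For any such $z$, the arithmetic-geometric mean inequality and (2) give

$$1=\prod_{j\in S}\Big(\frac{z_j}{z_j^*}\Big)^{w_j}\le\sum_{j\in S}w_j\frac{z_j}{z_j^*}=\sum_{j\in S}\frac{z_j^*z_j}{d_j^*}\le\Omega(z)=1 .$$

The equality case forces $z_j=z_j^*$ on $S$. Since $\Omega(z)=\Omega(z^*)$ and $\Omega$ is strictly increasing in each entry, $z$ vanishes outside $S$. Hence $z^*$ is the only cluster point, and $z^{(v)}\to z^*$.

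### B. Convergence of the functions and growth factors

By (4), $\gamma^{(v)}$ and $\mathbf f^{(v)}$ converge as soon as every $\alpha_t^{(v)}$ does. By continuity, $\alpha_t^{(v)}$ converges whenever row $t$ of $d^*$ is non-zero. Equation (4) also gives

$$\rho_{t,k}^{(v)}=\frac{\gamma_{t,k}^{(v)}}{\Omega(\mathbf f^{(v+1)})}\Big(\frac{Z_k^{(v)}}{z_{t,k}^{(v)}}\Big)^{q-1}.\tag{11}$$

*Case $1<q\le2$.* Fix $k,t,t'$ and let $\lambda^{(v)}=\log(z_{t,k}^{(v)}/z_{t',k}^{(v)})$. By (11),

$$\lambda^{(v+1)}=(2-q)\,\lambda^{(v)}+\log\big(\gamma_{t,k}^{(v)}/\gamma_{t',k}^{(v)}\big),\qquad0\le2-q<1 .$$

The last term is bounded by (6), so $\lambda^{(v)}$ is bounded. A non-zero column of $z^*$ therefore has no zero entry, and every row of $d^*$ is non-zero. Hence $\gamma^{(v)}$ and $\mathbf f^{(v)}$ converge. The last term of the recursion now converges, so $\lambda^{(v)}$ converges too. Thus $Z_k^{(v)}/z_{t,k}^{(v)}$ converges, and so does (11).

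*Case $q=1$.* The last factor of (11) equals one. It remains only to show that $\alpha_t^{(v)}$ converges when $d_{t,\cdot}^{(v)}\to0$.

By (5), there is $\varepsilon>0$ such that $\alpha_t(e)\in B_t$ whenever $0<\|e\|_1\le\varepsilon$. For these $e$, the vector $\alpha_t(e)$ is the unique minimizer of $\alpha^\top G_t(e)\alpha$ on $B_t$, so it depends only on the direction of $e$. Let $e^{(v)}=d^{(v)}_{t,\cdot}/\|d^{(v)}_{t,\cdot}\|_1$. For large $v$,

$$\alpha_t^{(v)}=\alpha_t(\varepsilon e^{(v)}),\qquad e_k^{(v+1)}=\frac{e_k^{(v)}\gamma_{t,k}^{(v)}}{\sum_le_l^{(v)}\gamma_{t,l}^{(v)}} .$$

This is the algorithm run on task $t$ alone with kernels $\varepsilon K_k$: the rescaling multiplies every $\gamma_{t,k}$ by $\sqrt\varepsilon$, which cancels in the quotient. By Appendix A applied to that run, $e^{(v)}$ converges to a non-zero vector. Hence $\alpha_t(\varepsilon e^{(v)})$ converges. ∎
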